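# Optimal Delay in Spatial Queues with Overlapping Service Regions and Endogenous Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the hyperlattice model of Xing, Zhu, and Xie, which evaluates overlapping patrols with travel times treated as exogenous, we study dispatch when travel consumes service capacity. There are $n$ units at well-spaced stations in a square city. Calls are Poisson, with intensity bounded above and below. Service at distance $d$ from the station is exponential with mean $1+\tau d$, where $n^{-1/2}\lesssim\tau\le1$. Assuming that every nearest-station beat has spare capacity of order $\varepsilon$, we prove that the least mean delay (waiting plus travel) over all nonanticipating, nonpreemptive policies is, up to constant factors,

$$
\frac{\tau}{\sqrt\varepsilon}+\min\left\{\Big(\frac\tau\varepsilon\Big)^{2},\Big(\frac\tau\varepsilon\Big)^{1/2}\right\}+\frac1{n\varepsilon}.
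$$

For fixed $\tau$ and $n\ge\varepsilon^{-1/2}$, overlap therefore reduces heavy-traffic delay from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$, and no policy does better. In this regime, immediate dispatch between adjacent beats attains the optimal order, and every policy attaining it keeps a fraction of order $\sqrt\varepsilon$ of the fleet working outside its own beats.

## 1. Introduction

Police, fire, and ambulance services assign each unit a home area, or beat. When the beats are run separately, one unit can sit idle while calls accumulate next door. Overlapping service regions let the idle unit help. The help has a cost, because a unit that leaves its beat drives farther and stays busy longer.

Xing, Zhu, and Xie (2023) extend the hypercube model of Larson (1974) to overlapping regions with one queue per unit. Their study of Atlanta finds that overlap improves workload balance and lengthens travel. Travel is computed after their Markov chain has been solved, and they leave its inclusion in the dynamics as a research direction.

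Including travel raises three questions. First, how much of the benefit of pooling survives when pooling itself uses up capacity? Second, how much work should cross beat boundaries? Third, is anything lost by assigning each call to a unit on arrival? We study these questions in a planar model with regular, balanced beats (Assumption 1), where $\varepsilon$ measures spare capacity and $\tau$ measures travel time within a beat relative to time on scene. Our contributions are as follows.

1. *Optimal delay at every load*: Theorem 1 determines the optimal delay up to constants, uniformly in $\varepsilon$, $\tau$, and the fleet size $n$. There are four regimes. Large congested systems have delay of order $\sqrt{\tau/\varepsilon}$, compared with $1/\varepsilon$ for separate beats.
2. *The amount of overlap*: Theorem 2 shows that a policy with finite delay keeps at most a fraction of order $\sqrt{\varepsilon/\tau}$ of the fleet outside its beats. In large congested systems, that much is also necessary for order-optimal delay.
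3. *Immediate versus deferred assignment*: Theorem 3 shows that immediate dispatch between adjacent beats is order-optimal when $\varepsilon\le\tau^\zeta$, for any fixed $\zeta>1$. Every immediate-dispatch policy loses an unbounded factor when $\tau\ll\varepsilon\ll\tau^{2/3}$.

The square root has a simple explanation. Moving a beat boundary by $\delta$ transfers a share of about $\delta$ of the calls. It adds only about $\tau\delta^2$ to the load, because those calls were almost equidistant from the two stations. The system can thus afford $\delta\approx\sqrt{\varepsilon/\tau}$, and a correction of this size should hold a queue near $1/\delta$.

The difficulty is to achieve this without logarithmic losses. Units must almost never run out of work, shortages develop at every spatial scale, and all scales must be corrected through the same boundaries. We give each group in a hierarchy of beats a price that rises steeply as its stock of work falls, and we move boundaries according to price differences.

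The rest of the paper proceeds as follows. Section 2 reviews earlier work. Section 3 presents the model, the results, and the dispatch policy. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the E-Companion.

## 2. Related works

The hypercube literature mainly evaluates a given dispatch rule. Jarvis (1985) and Atkinson et al. (2008) let service times depend on both the unit and the call location, as we do. Hua et al. (2026) give a geometrically convergent solution method. Xing et al. (2023) characterize the attainable workloads and show that state dependence cannot improve objectives based on average flows. Delay is not such an objective, and in our setting state dependence changes its order of magnitude.

The exponents in our two lighter regimes are known from related models. Kolesar and Blum (1973) relate travel distance to the inverse square root of the density of available units. Bertsimas and van Ryzin (1993) obtain inverse-square growth of delay for vehicles that move from call to call. Besbes et al. (2022) derive a two-thirds-power staffing rule from a one-dimensional Markov chain whose service rate incorporates a square-root distance law.

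The closest work in method is Kanoria (2021). His hierarchical greedy algorithm attains the nearest-neighbor distance scale in a dynamic matching model with two or more dimensions and randomly located replacement supply. We borrow his nested inventory thresholds and his descent through the best-stocked subregion. Propositions 2 and 3 adapt these ideas to units that return home and are slowed by travel. Kanoria (2026) treats two-sided matching on the line. Table 1 compares the models.

**Table 1.** Comparison with related models

| Feature | Xing et al. | Besbes et al. | Kanoria (2021) | This paper |
|---|---|---|---|---|
| Geography | Hypergraph | Aggregated | Explicit | Explicit |
| Role of travel | Computed afterwards | Assumed distance law | Matching cost | Part of service time |
| Fixed stations | Yes | No | No | Yes |
| Calls may wait | Yes | Yes | No | Yes |

Classical resource pooling (Harrison and López 1999, Stolyar 2005) fixes the number of servers and lets the load approach capacity. It corresponds to our term $1/(n\varepsilon)$. Tsitsiklis and Xu (2017) study large systems in which using flexibility does not lengthen service. Bansal and Feldheim (2022) balance loads on graphs by biasing local choices according to a hierarchy of sets, with sharper bounds given by Okechukwu (2026). Our steeply rising prices follow the idea of singular value functions in state-constrained control (Lasry and Lions 1989). To our knowledge, the $\sqrt{\tau/\varepsilon}$ law and the characterization across all four regimes are new.

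## 3. Proposed framework

### 3.1. Problem setup and key assumptions

The city is $\mathcal S=[0,D]^2$, and unit $i\in\{1,\dots,n\}$ is stationed at $p_i\in\mathcal S$. Its *beat* $A_i$ is the set of points whose nearest station is $p_i$. Calls arrive as a Poisson process with intensity $f(s)$ per unit area and time. If unit $i$ serves a call at $s$, the service time is exponential with mean

$$
m_i(s)=1+\tau|s-p_i|,
$$

independently of the past. The first term is the time on scene and the second is the round trip. Put

$$
\lambda_i=\int_{A_i}f,\qquad \lambda=\sum_i\lambda_i,\qquad \rho_i=\int_{A_i}m_if .
$$

**Assumption 1.** For some $G\ge1$ and $\varepsilon\in(0,1)$, the following hold.

- (A1) Stations are at least $1/G$ apart, and every point of $\mathcal S$ is within distance $1$ of a station.
- (A2) $1/G\le f\le G$.
- (A3) $1/(GD)\le\tau\le1$.
- (A4) $1-G\varepsilon\le\rho_i\le1-\varepsilon$ for every $i$.

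This assumption is in force throughout. The stations need not form a lattice. Condition (A3) says that crossing the city takes at least a constant fraction of the time on scene. The loads in (A4) already include the unavoidable travel from the nearest station.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $G$. In particular, $\lambda_i\asymp1$ and $\lambda\asymp n\asymp D^2$.

A *policy* decides when an idle unit starts a waiting call. It may use the whole history and independent randomization, and it may leave units idle while calls wait. It cannot foresee arrivals or service durations, and it cannot interrupt service. An *immediate-dispatch* policy assigns each call irrevocably to a unit on arrival, as in the hyperlattice model.

### 3.2. Measures of performance

The system starts empty. Let $X(t)$ be the number of calls present, and let $O(t)$ be the number of units serving a call outside their own beat. For a given policy, define

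$$
R=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\mathbb E X(t)\,dt-1,
\qquad
\chi=\limsup_{T\to\infty}\frac1{nT}\int_0^T\mathbb E O(t)\,dt .
$$

The *delay* $R$ is the Little's-law expression for mean waiting time plus mean travel time. Let $R^*$ be its infimum over all policies.

Separate beats provide the benchmark. Each is an $M/G/1$ queue, so the Pollaczek–Khinchine formula gives $1+R\asymp1/\varepsilon$.

### 3.3. Characterization of the optimal delay

**Theorem 1.** *Under Assumption 1,*

$$
R^*\asymp\frac{\tau}{\sqrt\varepsilon}+\min\left\{\Big(\frac\tau\varepsilon\Big)^{2},\Big(\frac\tau\varepsilon\Big)^{1/2}\right\}+\frac1{n\varepsilon}.
$$

Table 2 lists the four regimes.

**Table 2.** Order of the optimal delay

| Spare capacity | $R^*$ | How it is attained |
|---|---|---|
| $\varepsilon\ge\tau^{2/3}$ | $\tau/\sqrt\varepsilon$ | Keep idle units well spread |
| $\tau\le\varepsilon\le\tau^{2/3}$ | $(\tau/\varepsilon)^2$ | Keep waiting calls well spread |
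| $1/(n^2\tau)\le\varepsilon\le\tau$ | $\sqrt{\tau/\varepsilon}$ | Move beat boundaries |
| $\varepsilon\le1/(n^2\tau)$ | $1/(n\varepsilon)$ | Pool the whole fleet |

The next result identifies how much overlap is useful.

**Theorem 2.** *Under Assumption 1, every policy with finite delay satisfies*

$$
\chi\lesssim\sqrt{\varepsilon/\tau},\qquad 1+R\gtrsim\frac1{\chi+\varepsilon}+\frac1{n\varepsilon}.
$$

In the third regime, as $\varepsilon/\tau\to0$, every policy within a fixed factor of optimal therefore has $\chi\asymp\sqrt{\varepsilon/\tau}$. The share of work crossing beat boundaries must shrink as congestion grows.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *Fix $\zeta>1$. If $\varepsilon\le\tau^\zeta$, some immediate-dispatch policy has $R\le C_\zeta R^*$, where $C_\zeta$ depends only on $G$ and $\zeta$. It places each call in the first-come-first-served queue of its nearest unit or of a unit with an adjacent beat.*
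2. *There is $c>0$ such that, if $\varepsilon\le c\tau^{2/3}$, every immediate-dispatch policy has $R\ge c$.*

The first part supports the architecture of Xing et al. in the congested setting that motivated it. The second shows that immediate dispatch loses a factor of order at least $(\varepsilon/\tau)^2$ when $\tau\le\varepsilon\le c\tau^{2/3}$.

### 3.4. Price-based dispatch

#### 3.4.1. A hierarchy of beats

Call two units *neighbors* if their beats share a boundary segment of length at least $c_0$.

**Lemma 1.** *For a sufficiently small $c_0=c_0(G)$, the following hold.*

1. *Each unit has $O(1)$ neighbors, all stationed within distance $2$ of it. For neighbors $i,j$ and $0<\delta\le1$, the set $\{s\in A_i:|s-p_j|-|s-p_i|\le\delta\}$ has area $\gtrsim\delta$.*
2. *There are nested partitions of the units into groups at levels $0,\dots,K$, with $2^K\asymp D$ and singletons at level $0$. Every level-$\ell$ group $B$ has $|B|\asymp4^\ell$. Any two of its units are joined within $B$ by a path of $O(2^\ell)$ successive neighbors.*

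Fix $\Gamma=\Gamma(G)\ge4$ such that stations in a common level-$(\ell+1)$ group are at most $\Gamma2^\ell/2$ apart.

#### 3.4.2. Prices

Choose levels $\ell_0\le k$. The level-$k$ groups are called *zones*, and each zone serves the calls from its own beats. Consider one zone with $N$ units. Each unit has an *inventory* $y_i\ge0$, whose meaning depends on the policy. Write $y(B)=\sum_{i\in B}y_i$.

For $\ell_0\le\ell\le k$, choose a cap $\gamma_\ell>0$ and a positive, nondecreasing, $1$-Lipschitz function $q_\ell$ on $[0,\gamma_\ell]$. Starting from $\theta_{\ell_0}\ge0$, define thresholds by

$$
\theta_{\ell+1}=\theta_\ell+\int_0^{\gamma_\ell}\frac{da}{4^\ell q_\ell(a)},\qquad \theta=\theta_{k+1}. \tag{1}
$$

Let $\alpha_\ell$ be the continuous function that equals $\gamma_\ell$ on $(-\infty,\theta_\ell]$, solves $\alpha_\ell'=-4^\ell q_\ell(\alpha_\ell)$ on $(\theta_\ell,\theta_{\ell+1})$, and vanishes afterwards.

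A level-$\ell$ group $B$ has *price* $a_B=\alpha_\ell(y(B)/|B|)$. It is *short* if $y(B)\le\theta_\ell|B|$, in which case $a_B=\gamma_\ell$. Summing over the groups of the zone at levels $\ell_0,\dots,k$, set

$$
P_i=\sum_{B\ni i}a_B,\qquad
\nu_i=\sum_{B\ni i}q_{\ell(B)}(a_B),\qquad
H=\sum_B\int_{y(B)}^\infty\alpha_{\ell(B)}(u/|B|)\,du .
$$

Thus $P_i=-\partial H/\partial y_i$, while $\nu_i$ controls the curvature of $H$. Write $a_*$ for the price of the zone itself and $P_i'=P_i-a_*$.

**Lemma 2.** *The prices have the following properties.*

1. *If one or two inventories change by amounts $u_i$ with $|u_i|\le5$, then $|\Delta H+\sum P_iu_i|\lesssim\sum\nu_i$. Both sums run over the changed units and use the values before the change.*
2. *Both $H$ and $\sum_iy_iP_i$ are at most $\theta\sum_iP_i$.*
3. *Suppose $B$ has level $\ell_0\le\ell<k$ and its parent is not short. Then the parent contains a unit $z$ with $y_z>\theta_{\ell_0}$ such that $P_z\le P_i-a_B$ and $\nu_z\le\nu_i$ for every $i\in B$.*

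#### 3.4.3. Moving boundaries in heavy traffic

Each unit has its own queue and always has a current task. A task is either a call or a *break*, which is an exponential idle period of mean $1$. Let $b_i$ be the mean duration of the current task. The inventory $y_i$ is $b_i$ plus the sum of $m_i(s)$ over the calls in the queue of unit $i$.

Take $\ell_0=0$ and $\theta_0=5$. Let $k\le K$ be the largest level with $4^k\le(\varepsilon\tau)^{-1/2}$. For a small constant $\eta\in(0,1)$, put $\gamma_k=2$ and $q_k=\eta\varepsilon$. For $\ell<k$, put

$$
\gamma_\ell=\min\{2,\Gamma\tau2^\ell\},\qquad
q_\ell(a)=\frac{\eta}{(\ell+1)^2}\left(\varepsilon+\frac{a^2}{4^\ell(a+\tau2^\ell)}\right). \tag{2}
$$

All units start on a break. Decisions use the state just before the event.

*Arrivals.* For a call at $s\in A_i$, let $j$ be the neighbor of $i$ in the zone with the largest $P_j$, and put $\delta_i=(P_j-P_i)^+$. If there is no such neighbor, put $\delta_i=0$. The call joins the queue of $j$ if $m_j(s)-m_i(s)<\delta_i/2$, and the queue of $i$ otherwise.

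*Completions.* When unit $i$ finishes a task, it follows the first applicable rule.

- (C1) If $P_i\ge2$, it takes a break.
- (C2) If $i$ lies in a short group, let $B$ be the one of highest level. Unit $i$ starts a waiting call of the unit $z$ given by Lemma 2(3).
- (C3) Otherwise, it starts the first call in its own queue.

The *immediate variant* sets every cap equal to $2$. Rule (C2) then never applies, so no call changes queue.

**Proposition 1.** *We have $R^*\lesssim1+\sqrt{\tau/\varepsilon}+1/(n\varepsilon)$. If $\varepsilon\le\tau^\zeta$ with $\zeta>1$, this bound is attained by an immediate-dispatch policy of the form in Theorem 3(1), with a constant that also depends on $\zeta$.*

#### 3.4.4. Lighter traffic

With more spare capacity, most units need no queue of their own. We apply the same pricing first to the stock of waiting calls and then to the stock of idle units. The policies are given in Section EC2.5.

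**Proposition 2.** *There is $C$ such that $R^*\lesssim(\tau/\varepsilon)^2+\varepsilon$ whenever $\varepsilon\ge C\tau$.*

**Proposition 3.** *There is $C$ such that $R^*\lesssim\tau/\sqrt\varepsilon$ whenever $\varepsilon\ge C\tau^{2/3}$.*

## 4. Examples

Consider uniform demand on a square grid of unit beats, with stations at their centers. Assumption 1 holds with $G=4$ whenever $\varepsilon\le1/2$ and $n^{-1/2}\le\tau\le1$.

**A growing service area.** Fix $\tau$ and consider a large delay target $W$. Separate beats need spare capacity of order $1/W$. By Theorem 1, optimal dispatch needs spare capacity of order $\tau/W^2+1/(nW)$. Once $n$ exceeds $W/\tau$, enlarging the pool gives no further improvement in order.

**A growing fleet in a fixed city.** Here $\tau\asymp n^{-1/2}$. Let $x=n\varepsilon$ be the spare capacity measured in units. Theorem 1 becomes

$$
R^*\asymp
\begin{cases}
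x^{-1/2}, & x\ge n^{2/3},\\
n/x^2, & n^{1/2}\le x\le n^{2/3},\\
n^{1/4}x^{-1/2}, & n^{-1/2}\le x\le n^{1/2},\\
1/x, & x\le n^{-1/2}.
\end{cases}
$$

The first transition occurs at the two-thirds power found by Besbes et al. (2022). Here it follows from the geometry, without an assumed distance law.

## 5. Discussions

Once travel uses capacity, overlap has a definite value in a large, balanced, congested city: it halves the heavy-traffic exponent of delay. The gain comes from small boundary movements that respond to the state of the queues.

The results have several limits. They determine orders of magnitude, and we have neither optimized the constants nor tested the policies on data. Service times are exponential, and every trip begins at the unit's station. Condition (A4) excludes layouts that can be balanced only by moving far from the nearest-station beats. Theorem 3 does not determine the optimal immediate-dispatch delay at every load.

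Finally, planarity matters in our proof. The inventory needed at level $\ell$ contains a factor $2^{-\ell/2}$, which comes from comparing a group's diameter with its size. This factor disappears on a highway, and we leave that case open.

## References

Atkinson JB, Kovalenko IN, Kuznetsov N, Mykhalevych KV (2008) A hypercube queueing loss model with customer-dependent service rates. *Eur. J. Oper. Res.* 191.

Bansal N, Feldheim ON (2022) The power of two choices in graphical allocation. *Proc. STOC*.

Bertsimas DJ, van Ryzin G (1993) Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles. *Oper. Res.* 41.

Besbes O, Castro F, Lobel I (2022) Spatial capacity planning. *Oper. Res.* 70.

Harrison JM, López MJ (1999) Heavy traffic resource pooling in parallel-server systems. *Queueing Systems* 33.

Hua C, Luo J, Swersey AJ, Wen Y (2026) A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

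Jarvis JP (1985) Approximating the equilibrium behavior of multi-server loss systems. *Management Sci.* 31.

Kanoria Y (2021) Dynamic spatial matching. arXiv:2105.07329.

Kanoria Y (2026) Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087.

Kolesar P, Blum EH (1973) Square root laws for fire engine response distances. *Management Sci.* 19.

Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Comput. Oper. Res.* 1.

Lasry JM, Lions PL (1989) Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.* 283.

Okechukwu O (2026) Sharper bounds for graphical two-choice allocation. arXiv:2611.01369.

Stolyar AL (2005) Optimal routing in output-queued flexible server systems. *Probab. Engrg. Inform. Sci.* 19.

Tsitsiklis JN, Xu K (2017) Flexible queueing architectures. *Oper. Res.* 65.

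Xing W, Zhu S, Xie Y (2023) Generalized hypercube queueing models with overlapping service regions. arXiv:2304.02824.

---

# E-Companion

## EC1. Notation table

| Notation | Description |
|---|---|
| $n$, $N$ | Number of units in the city and in one zone |
| $X$, $I$, $J$ | Number of calls present, idle units, and waiting calls |
| $\ell_0$, $k$, $K$ | Lowest priced level, zone level, and top level |
| $\gamma_\ell$, $\theta_\ell$, $\theta$ | Price cap, shortage threshold, and largest threshold |
| $a_B$, $a_*$ | Price of group $B$ and of the zone |
| $P_i$, $P_i'$ | Total price at unit $i$, with and without $a_*$ |
| $H$, $\nu_i$ | Price potential and its curvature bound at unit $i$ |
| $\mathcal LU$, $\mathcal VU$ | Rate-weighted sums of the jumps of $U$ and of their squares |

## EC2. Technical proofs

### EC2.1. Proof of Lemma 1

By (A1), a disc of radius $t\ge1$ contains $O(t^2)$ stations. Each beat is convex and lies within distance $1$ of its station. It contains all points of $\mathcal S$ within $1/(2G)$ of the station, so its area is $\gtrsim1$.

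*Part 1.* The first claim follows from these facts. For the second, consider the triangle with apex $p_i$ whose base is the segment shared with $A_j$. It lies in $A_i$, and has base at least $c_0$ and height at least $1/(2G)$. Its points $(1-t)s+tp_i$, with $s$ in the base and $0\le t\le\delta/2$, cover an area $\gtrsim\delta$. Each is within $\delta/2$ of a point equidistant from $p_i$ and $p_j$, so it lies in the required set.

*Part 2.* Let $\sigma_0\ge8$ be a large constant. If $D<\sigma_0$, take $K=0$. Assume from now on that $D\ge\sigma_0$.

We first show that units with $|p_i-p_j|\le3$ are joined by a path of bounded length. Let $Q$ be the intersection of $\mathcal S$ with the axis-parallel square of side $8$ centered at $p_i$. This rectangle has sides between $4$ and $8$, and it meets $O(1)$ beats. Suppose no path among these beats joins $i$ to $j$. Then $Q$ splits into two unions of beats, each of area $\gtrsim1$, with common boundary of length $O(c_0)$. For small $c_0$, this contradicts the relative isoperimetric inequality in a rectangle.

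Given a segment in $\mathcal S$, mark points along it at spacing at most $1$, including its ends. Join the nearest units of consecutive marks by the paths just found. This gives a connected set of units within distance $O(1)$ of the segment, which we call its *trace*.

Divide $\mathcal S$ into $2^{K-1}\times2^{K-1}$ equal squares with side in $[\sigma_0,2\sigma_0)$. Cut each segment joining the centers of side-adjacent squares into thirds. Give each square a color, and assign it to the unit nearest its center and to the traces of the thirds that end there. For large $\sigma_0$, these colored sets are disjoint. Moreover, the trace of a middle third meets only the two colored sets at its ends, and meets no other middle trace.

Extend the coloring within each middle trace by repeatedly copying the color of a colored neighbor in that trace. Since the trace is connected, its two colors then appear on some pair of neighbors. Color all remaining units by breadth-first search.

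Each color class is connected. It lies within $O(1)$ of its square's center, so it has $O(1)$ units. Classes of side-adjacent squares are joined by a pair of neighbors. For $\ell\ge1$, take as level-$\ell$ groups the unions of classes over dyadic arrays of $2^{\ell-1}\times2^{\ell-1}$ squares. The size and path bounds follow. ∎

### EC2.2. Proof of Lemma 2

*Part 1.* As a function of $y(B)$, the price $a_B$ has derivative at most $4^\ell q_\ell(a_B)/|B|\lesssim q_\ell(a_B)$ in absolute value. Since $q_\ell$ is $1$-Lipschitz, $\log q_\ell(a_B)$ is $O(1)$-Lipschitz in $y(B)$. Hence $q_\ell(a_B)$ changes by a bounded factor when $y(B)$ moves by at most $10$. Taylor's formula, summed over the affected groups, proves the claim.

*Part 2.* If $a_B>0$, then $y(B)\le\theta|B|$. The term of $H$ belonging to $B$ and the product $a_By(B)$ are therefore both at most $\theta a_B|B|$. Sum over $B$ and use $\sum_Ba_B|B|=\sum_iP_i$.

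*Part 3.* Starting from the parent, repeatedly pass to a child with the largest inventory per unit, until a single unit $z$ remains. Every group visited has inventory per unit greater than $\theta_{\ell+1}$. Thus $y_z>\theta_{\ell_0}$, and the priced groups containing $z$ at levels up to $\ell$ have price zero. At higher levels, $z$ and $i$ lie in the same groups. Both inequalities follow, the second because every $q_{\ell'}$ is nondecreasing. ∎

### EC2.3. A drift bound

For a function $U$ of the state, write $\overline U=\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb EU(t)\,dt$.

**Lemma EC1.** *Consider a Markov jump process with bounded rates and a fixed initial state, and let $U\ge0$ have bounded jumps. Let $\delta,M,C_0>0$. Suppose every state satisfies one of the following:*

- (a) $\mathcal LU\le-\delta(N+\mathcal VU)$;
- (b) $U\le M$, $\ \mathcal LU\le C_0\delta N$, and $\mathcal VU\le C_0N$.

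*Then $\overline U\le(C_0+1)M+2C_0/\delta$.*

*Proof.* Let $F=(U+1/\delta)^2$, so that $\mathcal LF=2(U+1/\delta)\mathcal LU+\mathcal VU$. In both cases,

$$
\mathcal LF\le-2\delta NU+2(C_0+1)\delta NM+3C_0N .
$$

Apply Dynkin's formula, use $F\ge0$, divide by $2\delta NT$, and let $T\to\infty$. ∎

### EC2.4. Proof of Proposition 1

If $\varepsilon\tau$ is bounded below by a constant, so is $\varepsilon$, and separate beats give $R\lesssim1$. We may therefore assume that $\varepsilon\tau$ is small in terms of $G$, $\eta$, and, for the immediate variant, $\zeta$. We analyze one zone under the policy of Section 3.4.3, using

$$
U=\sum_iy_i+H .
$$

The constants in Steps 1–4 do not depend on $\eta$.

*Step 1: The policy is well defined.* We check inductively that $1\le b_i\le5$. A queued call is within distance $3$ of its unit, so its mean service time is at most $4$. Under (C3), the singleton $\{i\}$ is not short. Hence $y_i>5\ge b_i$, and a call is waiting.

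Under (C2), we have $\gamma_\ell=a_B\le P_i<2$. So $B$ is not the zone, its parent is not short, and $\gamma_\ell=\Gamma\tau2^\ell$. The unit $z$ has $y_z>5$ and thus has a waiting call. If that call has mean $u$ at unit $z$ and mean $u'$ at unit $i$, then

$$
|u'-u|\le\tau|p_i-p_z|\le\gamma_\ell/2<1 . \tag{EC1}
$$

In particular, $u'\le5$.

*Step 2: Arrivals.* Suppose a call at $s\in A_i$ is diverted to $j$. Since $m_j(s)\ge m_i(s)\ge1$ and $P_j\ge0$, its first-order effect on $U$ is

$$
(1-P_j)m_j(s)\le(1-P_j)m_i(s)+m_j(s)-m_i(s)\le(1-P_i)m_i(s)-\delta_i/2 .
$$

By Lemma 1(1) and (A2), calls are diverted from $A_i$ at rate $\gtrsim\min\{1,\delta_i/\tau\}$. Put

$$
\mathcal E=\sum_i\frac{\delta_i^2}{\delta_i+\tau}.
$$

Each unit receives calls at rate $O(1)$. By Lemma 2(1), arrivals contribute at most

$$
\sum_i\rho_i(1-P_i)+C\sum_i\nu_i-c\,\mathcal E
$$

to $\mathcal LU$.

*Step 3: Completions.* Let $g_i$ be the cap of the highest short group containing $i$, and let $g_i=0$ if there is none. We claim that a completion at $i$ gives

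$$
\Delta U\le-(1-P_i)b_i-g_i/2+C\nu_i . \tag{EC2}
$$

Under (C3), this is Lemma 2(1). Under (C1), the break adds the first-order term $1-P_i\le-1\le-g_i/2$. Under (C2), we have $|1-P_i|\le1$ and $u\ge1$. By Lemma 2(3) and (EC1), the transfer adds the first-order term

$$
(1-P_i)u'-(1-P_z)u=-(P_i-P_z)u+(1-P_i)(u'-u)\le-g_i/2 .
$$

The remainder is $O(\nu_i+\nu_z)=O(\nu_i)$. This proves (EC2).

Completions at $i$ occur at rate $1/b_i\in[1/5,1]$. Adding the arrivals and using (A4),

$$
\mathcal LU\le\sum_i\big(-\varepsilon+G\varepsilon P_i+C\nu_i-g_i/10\big)-c\,\mathcal E . \tag{EC3}
$$

*Step 4: The two gains cover the curvature.* Let $B$ have level $\ell<k$ and parent $B^+$.

Suppose $B^+$ is not short. Take a simple path of length $O(2^\ell)$ within $B^+$ from the unit $z$ of Lemma 2(3) to a unit of $B$. The price rises by at least $a_B$ along it, and by at most $\delta_i$ on leaving unit $i$. So the sum $t$ of the $\delta_i$ on the path is at least $a_B$. By Cauchy–Schwarz,

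$$
\sum_{i\in B^+}\frac{\delta_i^2}{\delta_i+\tau}\ge\frac{t^2}{t+C\tau2^\ell}\gtrsim\frac{a_B^2}{a_B+\tau2^\ell}.
$$

Suppose instead that $B^+$ is short. The caps are nondecreasing in the level, so $a_B^2/(a_B+\tau2^\ell)\le\gamma_\ell\le g_i$ for every $i\in B$.

Each parent has $O(1)$ children, and $|B|\asymp4^\ell$. At each level $\ell<k$, the two cases therefore give

$$
\sum_{B\text{ at level }\ell}\frac{|B|}{4^\ell}\,\frac{a_B^2}{a_B+\tau2^\ell}\lesssim\mathcal E+\sum_ig_i .
$$

Multiply by $\eta/(\ell+1)^2$ and sum over levels. By (2),

$$
\sum_i\nu_i\le C\eta\Big(\varepsilon N+\mathcal E+\sum_ig_i\Big). \tag{EC4}
$$

*Step 5: The curvature controls the prices.* For $\ell<k$, put $\xi_\ell=\varepsilon4^\ell(\gamma_\ell+\tau2^\ell)$. With the caps in (2),

$$
\xi_\ell\lesssim\varepsilon\tau8^k\le(\varepsilon\tau)^{1/4}.
$$

The immediate variant adds at most $2\varepsilon4^k\le2\sqrt{\varepsilon/\tau}$. In that case, $\varepsilon\le\tau^\zeta$ implies

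$$
\varepsilon/\tau\le(\varepsilon\tau)^{(\zeta-1)/(\zeta+1)}. \tag{EC5}
$$

Since $k\le\log(1/(\varepsilon\tau))$, both variants have $k^6\xi_\ell\le\eta^2$ once $\varepsilon\tau$ is small. The arithmetic–geometric mean inequality then gives, for $0\le a\le\gamma_\ell$,

$$
q_\ell(a)\ge\frac{2\eta\,\varepsilon a}{k^2\sqrt{\xi_\ell}}\ge2k\varepsilon a .
$$

As $P_i'\le2k$, it follows that $\varepsilon(P_i')^2\le2k\varepsilon P_i'\le\nu_i$.

*Step 6: The drift.* Using $GP_i'\le1/4+G^2(P_i')^2$ and Step 5,

$$
G\varepsilon P_i\le G\varepsilon a_*+\varepsilon/4-\varepsilon(P_i')^2+(G^2+1)\nu_i .
$$

Insert this and (EC4) into (EC3). For a sufficiently small $\eta=\eta(G)$, which we now fix,

$$
\mathcal LU\le-\tfrac12\varepsilon N+G\varepsilon Na_*-\varepsilon\sum_i(P_i')^2 .
$$

We have $\nu_i\lesssim1$ and $a_*\le2$, and $P_z\le P_i$ in every transfer. Lemma 2(1) thus also gives $\mathcal VU\lesssim N+\sum_i(P_i')^2$.

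If $a_*=0$ or $\sum_i(P_i')^2\ge4GN$, condition (a) of Lemma EC1 holds with $\delta\asymp\varepsilon$. Otherwise, $\sum_iy_i\le\theta N$ and $\sum_iP_i\lesssim N$. By Lemma 2(2), condition (b) then holds with $M\asymp\theta N$ and $C_0\lesssim1$. Hence

$$
\overline U\lesssim\theta N+1/\varepsilon .
$$

*Step 7: The thresholds.* For $\ell<k$, the range $a\le\Gamma\tau2^\ell$ contributes to the integral in (1) at most

$$
\frac{(\ell+1)^2}{\eta}\int_0^\infty\frac{da}{4^\ell\varepsilon+a^2/((\Gamma+1)\tau2^\ell)}
\lesssim(\ell+1)^2\,2^{-\ell/2}\sqrt{\tau/\varepsilon}.
$$

These terms sum to $O(\sqrt{\tau/\varepsilon})$. The zone level contributes $O(1/(N\varepsilon))$.

The immediate variant also has the range $\Gamma\tau2^\ell<a\le2$. There $a^2/(a+\tau2^\ell)\ge a/2$, so this range contributes $O(k^3\log(2/\tau))$ over all levels. By (EC5), this is at most $C_\zeta\sqrt{\tau/\varepsilon}$.

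The choice of $k$ gives $1/(N\varepsilon)\lesssim\sqrt{\tau/\varepsilon}+1/(n\varepsilon)$. The number of calls in the zone is at most $U$. Summing over zones and dividing by $\lambda\asymp n$ proves the proposition. ∎

### EC2.5. Proofs of Propositions 2 and 3

**Common setup.** In each proof we choose $\ell_0$ so that $\kappa:=\tau2^{\ell_0}\le\eta\varepsilon$, where $\eta$ is a new small constant. In particular, $\tau\le\varepsilon$, so

$$
\varepsilon\le1-\lambda_i\le G\varepsilon+\tau\le2G\varepsilon .
$$

Let $k\le K$ be the largest level with $\Gamma\tau2^k\le1/(32G)$. By (A3), $2^k\asymp1/\tau$. Hence $N\asymp\tau^{-2}$, and $\ell_0\le k$ for small $\eta$. Take $\theta_{\ell_0}=0$ and

$$
\gamma_\ell=\Gamma\tau2^\ell,\qquad q_\ell=\frac{\kappa}{(\ell-\ell_0+1)^2}\qquad(\ell_0\le\ell<k).
$$

At the zone level, take $q_k=\kappa$ and a cap $\gamma_k\le1$ specified below. By (1), for a constant $C_1\ge1$ independent of $\eta$,

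$$
P_i'\le\frac1{32G},\qquad \nu_i\le3\kappa,\qquad \theta\le C_14^{-\ell_0}.
$$

Inventories will be integers. If $\sum_iy_i>\theta_kN$, then for every unit $i$ there is a unit $z$ with

$$
y_z\ge1,\qquad P_z'+\tau|p_i-p_z|\le P_i'+C\kappa . \tag{EC6}
$$

Indeed, if $i$ lies in no short group, choose $z$ in its level-$\ell_0$ group. Otherwise, apply Lemma 2(3) to the highest short group containing $i$, whose cap exceeds $\tau|p_i-p_z|$.

Let $t_i=\tau|s-p_i|$ if unit $i$ is serving a call at $s$, and let $t_i=0$ otherwise. Then $t_i\le1$. Put $Z=\sum_it_i$. In this subsection, $I$ and $J$ count idle units and waiting calls in the zone.

The number of calls in service exceeds their total completion rate by $\sum_it_i/(1+t_i)\le Z$. The time average of that completion rate is at most the arrival rate. Hence $\lambda R$ is at most the sum of $\overline{J+Z}$ over the zones.

**Proof of Proposition 2.** Let $\ell_0$ be the largest integer with $\tau2^{\ell_0}\le\eta\varepsilon$. It is nonnegative when $\varepsilon\ge\tau/\eta$. Let $y_i$ count the waiting calls in $A_i$, and set $\gamma_k=1$.

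Units start on a break, and every arriving call waits. When unit $i$ finishes a task, it takes a break if the zone is short. Otherwise, it starts a call in the beat $A_z$ given by (EC6).

Put $U=J+Z+H$. An arrival in $A_i$ changes $U$ by at most $1-P_i+C\kappa$. A completion at $i$ has rate $1/(1+t_i)$ and changes $U$ by at most $-t_i-1+P_i+C\kappa$. This follows from (EC6) when a call is started, and from $P_i\ge1$ when a break is started. Therefore

$$
\mathcal LU\le-\sum_i(1-\lambda_i)(1-P_i)-\tfrac12\sum_iP_it_i+C\kappa N,\qquad \mathcal VU\lesssim N .
$$

Fix $\eta$ so that $C\kappa\le\varepsilon/16$. If $a_*\le1/2$, then $1-P_i\ge1/4$ and $\mathcal LU\le-\varepsilon N/8$. If $a_*>1/2$, we use $1-P_i\ge-1/(32G)$ to obtain $\mathcal LU\le\varepsilon N/8-Z/4$.

Thus $\mathcal LU\le-\varepsilon N/8$ unless $a_*>1/2$ and $Z<\varepsilon N$. In that remaining case, $J\le\theta N$ and $H\le2\theta N$. Lemma EC1 gives

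$$
\overline U\lesssim(\theta+\varepsilon)N+1/\varepsilon .
$$

Both $\theta$ and $1/(N\varepsilon)$ are $O((\tau/\varepsilon)^2)$, which proves the claim. ∎

**Proof of Proposition 3.** Let $\ell_0$ be the least integer with $C_14^{-\ell_0}\le\varepsilon/2$. Then $\kappa\asymp\tau/\sqrt\varepsilon$, so $\kappa\le\eta\varepsilon$ when $\varepsilon/\tau^{2/3}$ is large enough. In that case, $\theta\le\varepsilon/2$.

Let $y_i=1$ if unit $i$ is idle and $y_i=0$ otherwise, and set $\gamma_k=1/4$. In $a_*$ and in the zone's term of $H$, replace the total inventory $I$ by $I-J$.

Whenever a call is waiting and $I>\theta_kN$, take the oldest waiting call. If it lies in $A_i$, send the idle unit $z$ given by (EC6). Between events, either $J=0$, or $I=\lfloor\theta_kN\rfloor$ and $a_*=1/4$. The policy does not examine a call's position within the zone until dispatch. We may therefore sample the position at that moment.

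Put $U=Z+H$, and note that $H\ge J/4$. If $J=0$, an arrival in $A_i$ changes $U$ by at most $P_i+C\kappa$, whether or not it is dispatched. A completion at $i$ changes $U$ by at most $-t_i-P_i+C\kappa$.

If $J\ge1$, an arrival changes $U$ by at most $a_*+C\kappa$. A completion has the same effect as before and changes prices by $O(\kappa)$. It is followed by a dispatch, which leaves $I-J$ unchanged. By (EC6), the expected effect of that dispatch is at most $\widehat P+C\kappa$, where $\widehat P=\sum_i\lambda_iP_i'/\sum_i\lambda_i$. Completions have total rate at most $N$, and

$$
N\widehat P\le\sum_i\lambda_iP_i'+2G\varepsilon N\widehat P\le\sum_i\lambda_iP_i'+\varepsilon N/16 .
$$

In every state, it follows that

$$
\mathcal LU\le\sum_i\lambda_iP_i-\sum_{i\text{ busy}}\frac{t_i+P_i}{1+t_i}+\frac{\varepsilon N}{16}\mathbf 1\{J\ge1\}+C\kappa N .
$$

Since $P_i\le1/2$ and $t_i\le1$, each fraction in the second sum is at least $P_i+t_i/4$. Every group $B$ with positive price, including the zone, has at most $\theta|B|$ idle units. Hence $\sum_{i\text{ idle}}P_i\le(\varepsilon/2)\sum_iP_i$. Finally, $J\ge1$ implies $\sum_iP_i\ge N/4$. These three facts give

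$$
\mathcal LU\le-\frac\varepsilon4\sum_iP_i-\frac Z4+C\kappa N .
$$

If $J\ge1$, this is at most $-\kappa N$ for small $\eta$. If $J=0$, it is at most $-U/4+C\kappa N$, by Lemma 2(2). Also $\mathcal VU\lesssim N$. Lemma EC1, with $\delta\asymp\kappa$ and $M\asymp\kappa N$, gives

$$
\overline U\lesssim\kappa N+1/\kappa\lesssim\kappa N,
$$

because $\kappa^2N\asymp4^{\ell_0}\ge1$. Since $J+Z\le4U$, we conclude that $R\lesssim\kappa\asymp\tau/\sqrt\varepsilon$. ∎

### EC2.6. Proof of Theorem 2

*Step 1: Flow conservation.* Fix a policy with finite delay. Write $x=\mathbb EX(T)\le nT$. Since $\mathbb EX(t)$ decreases at rate at most $n$, its integral over $[T,2T]$ is at least $x^2/(2n)$. This integral grows at most linearly in $T$, so $\mathbb EX(T)=o(T)$.

Choose a sequence of horizons attaining the limit superior that defines $\chi$. Pass to subsequences so that the finitely many averages below converge. Write $\langle\cdot\rangle$ for limiting expected time averages. For a bounded function $\phi(i,s)$, write $[\phi]$ for the limiting expected sum of $\phi$ over service starts, per unit time.

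Starts and completions differ by at most $n$ calls, and completions have intensity $1/m_i(s)$. Together with $\mathbb EX(T)=o(T)$, this gives

$$
\Big\langle\sum_{i\text{ busy}}\phi\Big\rangle=[m\phi],\qquad [\phi]=\int\phi f\quad\text{if $\phi$ depends only on $s$}.
$$

Let $d=|s-p_i|$ be the distance traveled. Let $w(s)=\min_jm_j(s)\in[1,2]$, and let $e=m_i(s)-w(s)\ge0$ be the extra service time. Then $n-\langle I\rangle=[m]=\sum_i\rho_i+[e]$, so

$$
\langle I\rangle+[e]\le G\varepsilon n,\qquad
\tau[d]\le\tau\lambda+[e]\lesssim(\tau+\varepsilon)n,\qquad
\lambda R\ge\langle J\rangle+\tau[d]. \tag{EC7}
$$

*Step 2: The bound on $\chi$.* We may assume $\delta:=\sqrt{\varepsilon/\tau}\le1$. Suppose $s\in A_i$ and $|s-p_j|-|s-p_i|\le\delta$ for some $j\ne i$. There are $O(1)$ possible units $j$, and $|s-p_j|^2-|s-p_i|^2\le3\delta$. By (A1), $s$ is within $O(\delta)$ of the bisector of $p_i$ and $p_j$. Such calls arrive at total rate $O(\delta n)$.

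Every other call served from outside its beat has $e>\tau\delta$. Since $m\le2+e$,

$$
n\chi=\langle O\rangle\lesssim\delta n+\frac{[e]}{\tau\delta}+[e]\lesssim n\sqrt{\varepsilon/\tau}.
$$

*Step 3: The bound on $R$.* For a set $S$ of units, let $W_S$ be the sum of $w(s)$ over the calls present that originated in their beats. Let $O_S$ count the units outside $S$ serving these calls. A unit removes this work at expected rate $w/m\le1$, so $W_S$ has drift at least $-G\varepsilon|S|-O_S$.

For $M>1$, let $\varphi(0)=0$ and $\varphi'(u)=\min\{u/M,1\}$. By convexity, every jump of $\varphi(W_S)$ is at least its first-order term. An arrival exceeds that term by at least $1/(2M)$ when $W_S\le M-1$. Since $\mathbb E\varphi(W_S(T))=o(T)$,

$$
\frac{c|S|}{M}\big\langle\mathbf 1\{W_S\le M-1\}\big\rangle\le G\varepsilon|S|+\langle O_S\rangle . \tag{EC8}
$$

Partition the units into sets of size $\sigma$, where $\sigma=1$ or $\sigma=n$, and take $M=1+4\sigma(1+R)$. We have $\sum_S\langle W_S\rangle\le2\langle X\rangle\le2n(1+R)$. Markov's inequality gives

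$$
\sum_S|S|\,\big\langle\mathbf 1\{W_S\le M-1\}\big\rangle\ge n/2 .
$$

Now sum (EC8) over the partition. For $\sigma=1$, we have $\sum_SO_S=O$ and obtain $1/(1+R)\lesssim\varepsilon+\chi$. For $\sigma=n$, we have $O_S=0$ and obtain $1/(1+R)\lesssim n\varepsilon$. ∎

### EC2.7. Proof of Theorem 1

*Upper bound.* Let $C\ge1$ be large enough for Propositions 2 and 3. For $\varepsilon\le C\tau$, use Proposition 1. For $C\tau\le\varepsilon\le C\tau^{2/3}$, use Proposition 2 and note that $\varepsilon\lesssim(\tau/\varepsilon)^2$. For larger $\varepsilon$, use Proposition 3.

*Lower bound.* Fix a policy with finite delay and use the notation of Section EC2.6. If a unit serves a call, then either the unit was idle when the call arrived, or it completed a service while the call was waiting.

Count such unit–call pairs at distance at most $t$, where $t\ge1$. Pairs of the first kind are created at rate $O(t^2I)$, by (A2). Pairs of the second kind are created at rate $O(t^2J)$, by (A1). Put $v=\varepsilon+\langle J\rangle/n$. By (EC7),

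$$
[\mathbf 1\{d\le t\}]\lesssim t^2vn .
$$

If $v$ is small, take $t=c/\sqrt v$. At least half of the calls are then served from distance greater than $t$, so $[d]\gtrsim n/\sqrt v$. The same bound holds when $v\gtrsim1$, because a constant share of the demand is a constant distance from every station.

Let $\beta=\tau^2/(\tau+\varepsilon)^2$. The last two inequalities in (EC7) now give

$$
v\gtrsim\beta,\qquad R\gtrsim(v-\varepsilon)+\tau/\sqrt v .
$$

If $v\ge2\varepsilon$, then $R\gtrsim v\gtrsim\max\{\beta,\varepsilon\}$. If $v<2\varepsilon$, then $\beta\lesssim\varepsilon$ and $R\gtrsim\tau/\sqrt\varepsilon\ge\sqrt{\beta\varepsilon}$. In both cases,

$$
R\gtrsim\beta+\sqrt{\beta\varepsilon}. \tag{EC9}
$$

For $\varepsilon\ge\tau$, this reads $R\gtrsim(\tau/\varepsilon)^2+\tau/\sqrt\varepsilon$. That suffices, because (A3) gives $1/(n\varepsilon)\lesssim\tau^2/\varepsilon\le(\tau/\varepsilon)^2$.

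For $\varepsilon\le\tau$, (EC9) gives $R\gtrsim1$. Since $\varepsilon\le\sqrt{\varepsilon/\tau}$, Theorem 2 then gives $R\gtrsim\sqrt{\tau/\varepsilon}+1/(n\varepsilon)$. The remaining term $\tau/\sqrt\varepsilon$ is at most $\sqrt{\tau/\varepsilon}$. ∎

### EC2.8. Proof of Theorem 3

Part 1 follows from Proposition 1 and Theorem 1, since $\varepsilon\le\tau^\zeta\le\tau$.

For part 2, fix an immediate-dispatch policy with finite delay. Assignments and service starts have the same long-run rates, because $\mathbb EX(T)=o(T)$. Let $t=c_1/\sqrt\varepsilon$. Calls that find an idle unit within distance $t$ arrive at long-run rate at most $G\pi t^2\langle I\rangle$. By (EC7), this is at most $\lambda/4$ for a small constant $c_1$.

Calls served from distance greater than $t$ have rate at most

$$
[d]/t\lesssim n\big(\sqrt\varepsilon+\varepsilon^{3/2}/\tau\big).
$$

This is also at most $\lambda/4$ when $\varepsilon\le c\tau^{2/3}$ and $c$ is small.

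At least half of the calls are therefore assigned to a busy unit. Given the history, that unit's residual service time is exponential with mean at least $1$. Each such call thus waits at least one time unit with probability at least $\exp(-1)$. It follows that $\langle J\rangle\gtrsim\lambda$, and (EC7) gives $R\gtrsim1$. ∎
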